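\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\cM}{\mathcal M}

\title{The error probability of causal discovery\\ with hidden variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A Gaussian distribution on $p\ge3$ observed variables is drawn at random from an ancestral graph model, which allows hidden confounders and selection. Its Markov equivalence class is to be recovered from $n$ samples. We show that the smallest possible error probability is asymptotic to $C(\ln n)^{p-2}/\sqrt n$, and we compute $C$. The Bayesian information criterion attains this order. The proof rests on a bound, valid throughout the parameter space, for the real log canonical threshold of a partial correlation along a path of colliders. We also find the exact order for graphs with small separating sets, and we disprove a conjecture of Evans on models with different adjacencies.
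\end{abstract}

\section{Introduction}

Causal discovery is the task of reading a graph off observational data. No method does this with a uniform guarantee \cite{RSSW}, so it is natural to draw the parameters at random and to ask how often the answer is wrong. In this paper we settle that question for the best possible method, in Gaussian models with hidden confounders and selection. The answer is governed by the singularities of the intersections of these models.

We first fix the models. Let $G$ be a graph on $V=\{1,\dots,p\}$, $p\ge 3$, in which two nodes are joined by at most one edge, of the form $i\to j$, $i\bi j$ or $i-j$. It is \emph{ancestral} if it has no directed cycle, no directed path between the ends of a bidirected edge, and no arrowhead at an end of an undirected edge. An interior node of a path is a \emph{collider} if both of its edges on the path have an arrowhead there. A path \emph{connects} its ends given $S$ if each collider is in $S$ or has a descendant in $S$, and no other node of the path is in $S$. If no path connects $i$ and $j$, then $S\subset V\setminus\{i,j\}$ \emph{separates} them. An ancestral graph is \emph{maximal}, or a MAG, if any two non-adjacent nodes are separated by some set. MAGs represent the conditional independence structures that arise from directed acyclic graphs (DAGs) by hiding some variables and conditioning on others \cite{RS}.

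The Gaussian model of $G$ is given by $X=A^TX+\epsilon$ with $\epsilon\sim\mathcal N(0,W)$. Its covariance matrix $\Sigma$ has inverse
$$K=(I-A)\,W^{-1}(I-A)^T .$$
The matrix $A$ has one parameter $a_{ij}$ for each edge $i\to j$. The positive definite matrix $W$ has two diagonal blocks. On the nodes that receive an arrowhead, the parameters are the diagonal entries of $W$ and its entries at bidirected edges. On the other nodes, they are the diagonal entries of $W^{-1}$ and its entries at undirected edges. All remaining entries in these blocks are zero. Richardson and Spirtes \cite[\S8]{RS} showed that, for a MAG, the parameters are coordinates on the set $M_G$ of all positive definite $\Sigma$ whose partial correlations $\corr(i,j|S)$ vanish whenever $S$ separates $i$ and $j$. Thus $M_G$ is a closed, connected analytic submanifold of the positive definite cone, and it contains $I$. These \emph{models} correspond to the Markov equivalence classes of MAGs. We measure distances and volumes in the Fisher metric $|Q|_\Sigma^2=\frac12\tr\big((\Sigma^{-1}Q)^2\big)$.

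A \emph{prior} on a family $\cM$ of models is a collection of densities $\varphi_M$ on the manifolds $M\in\cM$, of total mass one. We always assume that $\varphi_M$ is bounded, has compact support, is positive at $I$, and is continuous off the zero set of an analytic function that does not vanish at $I$. A uniform density on a box of parameters around $I$ qualifies. Draw $(M,\Sigma)$ from the prior, and then draw $n$ independent samples from $\mathcal N(0,\Sigma)$. Our object of study is
$$R_n\;=\;\min_{\hat M}\ \Pr(\hat M\neq M),$$
where the minimum is over all functions $\hat M$ of the samples. We write $R_n^{\rm BIC}$ for the error probability of the Bayesian information criterion, which does not use the prior.

The geometric study of such probabilities began with Uhler, Raskutti, B\"uhlmann and Yu \cite{URBY}. They bounded the volume of the DAG parameters for which some nonzero partial correlation is at most $\lambda$ in absolute value, so that strong faithfulness fails. Lin, Uhler, Sturmfels and B\"uhlmann \cite{LUSB} showed that this volume is asymptotic to $C\lambda^\ell(-\ln\lambda)^{m-1}$, where $(\ell,m)$ is a real log canonical threshold. They proposed its value at $\lambda\asymp n^{-1/2}$ as a measure of how often the PC algorithm fails, and they computed $(\ell,m)$ for trees and small graphs. Draisma \cite{Dr} treated all complete DAGs. Strong faithfulness is only a sufficient condition for success, however. Already on four nodes one finds $\ell=1/2$ \cite[Example 4.7]{LUSB}, which would suggest the rate $n^{-1/4}$.

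Evans \cite{Ev} found an obstruction that affects every method. Two MAG models can be tangent at $I$, and along a discriminating path they can agree to high order. Our lower bound uses his pairs of graphs. Recent work on confidence statements near the intersection of two models \cite{EB,Zhao} is likewise local. An upper bound on $R_n$ requires control of all pairs of models at all of their common points, and this is what we provide.

\begin{thm}\label{thm:main}
Let $\cM$ consist of all MAG models on $p\ge3$ nodes. As $n\to\infty$,
$$R_n\sim C_{\rm opt}\,\frac{(\ln n)^{p-2}}{\sqrt n}\qquad\text{and}\qquad R_n^{\rm BIC}\sim C_{\rm BIC}\,\frac{(\ln n)^{p-2}}{\sqrt n},$$
with the constants $0<C_{\rm opt}\le C_{\rm BIC}$ given in \eqref{eq:constants}. For both procedures, conditionally on an error, the true and the selected model form a critical pair (Definition \ref{def:critical}) with probability tending to one.
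\end{thm}

Thus neither the exponent $\ell=1/2$ nor high orders of contact cost a power of $n$ on average. The power of the logarithm drops when the graphs are simpler.

\begin{thm}\label{thm:sparse}
\begin{enumerate}
\item[(a)] Let $1\le s\le p-2$, and let $\cM$ consist of the models of all MAGs in which any two non-adjacent nodes can be separated by at most $s$ nodes. Then $R_n$ and $R_n^{\rm BIC}$ both have exact order $(\ln n)^s/\sqrt n$.
\item[(b)] Let $L\ge2$, and suppose that $G$ has no discriminating path with more than $L$ edges. In any family $\cM$ containing $M_G$, the probability that $M_G$ is the true model and BIC misses it is $O((\ln n)^{L+1}/\sqrt n)$. Every DAG satisfies the hypothesis with $L=3$.
\end{enumerate}
\end{thm}

In Section \ref{sec:graphs} we describe the paths that distinguish two MAGs, and we give the counterexample to Evans' conjecture. Section \ref{sec:tube} contains the central estimate, for the tube around one correlation hypersurface. Section \ref{sec:pairs} applies it to pairs of models, and Section \ref{sec:errors} converts volumes into probabilities. In Section \ref{sec:constant} we evaluate the constants and prove both theorems. Implied constants may depend on $p$, on the prior and on the compact set under discussion.

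\section{Collider paths and critical pairs}\label{sec:graphs}

A \emph{collider path} is a path all of whose interior nodes are colliders. A single edge is a collider path. An \emph{unshielded collider} is a collider path with two edges and non-adjacent ends. A path $(i,u_1,\dots,u_k,j)$ with $k\ge2$ is \emph{discriminating} if $i$ and $j$ are non-adjacent and each of $u_1,\dots,u_{k-1}$ is a collider on the path and a parent of $j$. In an ancestral graph such a path ends in
\begin{equation}\label{eq:lastedge}
u_k\bi j\ \text{ if $u_k$ is a collider,}\qquad u_k\to j\ \text{ otherwise.}
\end{equation}
Indeed, every other orientation conflicts with $u_{k-1}\to j$ and the arrowhead at $u_{k-1}$.

We use the criterion of Spirtes and Richardson \cite{SR}, also stated in \cite{Zhang}. Two MAGs are Markov equivalent if and only if they have the same adjacencies, they have the same unshielded colliders, and on each path that is discriminating in both graphs, $u_k$ is a collider in both or in neither.

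A \emph{witness} for $(G,H)$ is a pair $(\pi,S)$, where $\pi$ is a collider path in $G$, and $S$ contains the interior of $\pi$ and separates its ends in $H$.

\begin{lem}\label{lem:witness}
If $M_G\ne M_H$ then, possibly after exchanging $G$ and $H$, there is a witness $(\pi,S)$ in which $\pi$ is an edge, an unshielded collider, or discriminating in both graphs. If the adjacencies differ, $\pi$ can be taken to be an edge. For $S$ one may take any set that separates the ends of $\pi$ in $H$.
\end{lem}

\begin{proof}
One of the three conditions of the criterion fails. An edge of $G$ that is absent from $H$ is a witness with any separating set. If the adjacencies agree and an unshielded collider of $G$ is not a collider in $H$, then each separating set in $H$ contains its middle node. Finally, let $\pi$ be discriminating in both graphs, with $u_k$ a collider in $G$ only, and let $S$ separate $i$ and $j$ in $H$. If $u_1,\dots,u_{t-1}\in S$, then the path $(i,u_1,\dots,u_t,j)$ of $H$ can be blocked only at the non-collider $u_t$. By induction $S$ contains $u_1,\dots,u_k$.
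\end{proof}

The pairs that are hardest to tell apart have a witness through all nodes.

\begin{defn}\label{def:critical}
Suppose that the nodes of a MAG $G$ can be labeled so that
\begin{enumerate}
\item[(i)] $G$ contains the path $\pi=(1,\dots,p)$, whose first edge is $1\to2$ or $1\bi2$ and whose other edges are bidirected;
\item[(ii)] the nodes $2,\dots,p-2$ are parents of $p$, and $1$ is not adjacent to $p$;
\item[(iii)] every bidirected edge lies on $\pi$, and $1$ has no child except possibly $2$.
\end{enumerate}
Let $G'$ be the MAG obtained by replacing $p-1\bi p$ with $p-1\to p$. We call $\{M_G,M_{G'}\}$ a \emph{critical pair}.
\end{defn}

The graphs with no edges beyond those in (i) and (ii) are MAGs, so critical pairs exist for every $p\ge3$; compare \cite[Example 3.2]{Ev}. Let $\theta_1,\dots,\theta_{p-1}$ be the parameters on the edges of $\pi$. By (iii) the matrix $W$ is tridiagonal, and the formula for $K_{1p}$ gives
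\begin{equation}\label{eq:monomial}
\rho:=\corr(1,p\,|\,2,\dots,p-1)=u\cdot\theta_1\cdots\theta_{p-1}\qquad\text{on }M_G,
\end{equation}
where $u$ is analytic and has no zeros. On $M_{G'}$ we have $\rho=0$.

One might hope that all tangencies between models can be detected at $I$. The next example shows why a global argument is needed.

\begin{ex}\label{ex:evans}
Let $G$ be the DAG with edges $1\to3$, $2\to3$, $2\to4$, $3\to4$. Let $H$ be the MAG with edges $1\to4$, $4\to3$, $2\bi3$, $2\bi4$. The model $M_G$ is defined by $\sigma_{12}=\corr(1,4|2,3)=0$, and $M_H$ by $\sigma_{12}=\sigma_{13}\sigma_{44}-\sigma_{14}\sigma_{34}=0$. On the part of $M_G$ where $W=I$,
$$\sigma_{13}\sigma_{44}-\sigma_{14}\sigma_{34}=a_{13}\,(1+a_{24}^2+a_{23}a_{24}a_{34}).$$
This is the hypersurface of \cite[Example 4.8]{LUSB}. At its singular point $(a_{13},a_{23},a_{24},a_{34})=(0,-2,1,1)$ we have $\sigma_{12}=\sigma_{13}=\sigma_{14}=0$ and $\sigma_{34}=\sigma_{44}=3$. Both models contain this point, and both have the tangent space
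$$d\sigma_{12}=0,\qquad d\sigma_{13}=d\sigma_{14}.$$
Both are invariant under rescaling the variables, so the tangency persists among correlation matrices. Evans \cite[\S4]{Ev} conjectured that Gaussian MAG models with different adjacencies overlap nowhere. Distinct tangent models overlap in his sense \cite[Lemma 2.6]{Ev}, so the conjecture is false. \qed
\end{ex}

\section{Tubes along a collider path}\label{sec:tube}

In the notation of \cite{LUSB}, the following theorem says that the real log canonical threshold of a witness is at least $(1,\kappa+1)$ on every compact parameter set.

\begin{thm}\label{thm:tube}
Let $\pi$ be a collider path with $L$ edges from $i$ to $j$ in a MAG $G$, and let $S\subset V\setminus\{i,j\}$ contain its interior. In any compact subset of $M_G$, the tube $\{|\corr(i,j|S)|\le\lambda\}$ has volume $O(\lambda(-\ln\lambda)^\kappa)$, where
$$\kappa\le\min(|S|,\,L+1).$$
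If $\pi$ misses a node, then one can take $\kappa\le p-3$. The same holds if $\pi$ is as in Definition \ref{def:critical}(i) and condition (iii) fails.
\end{thm}

The theorem comes from a statement about Gaussian elimination. Let $r\ge1$, and consider an open set with coordinates $(\theta_1,\dots,\theta_{r+1},\delta_1,\dots,\delta_r,z)$, where $z$ is a vector. Let $T$ be a symmetric matrix, indexed by $0,\dots,r+1$, such that
$$T_{s-1,s}=\theta_s,\qquad T_{ss}=\delta_s\ \ (1\le s\le r),\qquad T_{ab}=T_{ab}(z)\ \ (b-a\ge2).$$
Here the $T_{ab}(z)$ are rational functions without poles on the open set. We assume that the block indexed by $1,\dots,r$ is positive definite, and we let $f$ be the $(0,r+1)$ entry of its Schur complement. Call $s\in\{1,\dots,r\}$ a \emph{cut} if $T_{ab}\equiv0$ whenever $a<s<b$.

\begin{prop}\label{prop:cuts}
In any compact set, $\{|f|\le\lambda\}$ has volume $O(\lambda(-\ln\lambda)^\kappa)$, where $\kappa$ is the number of cuts. A cut at $1$ need not be counted if $\theta_1$ has no zero on the compact set. The same holds for a cut at $r$ and $\theta_{r+1}$.
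\end{prop}

\begin{proof}
\emph{Elimination.} Let $T^s$ be the Schur complement left after eliminating the indices $1,\dots,s-1$. For $1\le s\le r$ put $D_s=T^s_{ss}>0$ and $\vartheta_{s+1}=T^s_{s,s+1}$, and put $\vartheta_1=\theta_1$. Since
\begin{equation}\label{eq:schur}
T^s_{ab}=T_{ab}-\sum_{1\le t<s}T^t_{ta}T^t_{tb}/D_t ,
\end{equation}
the change from $(\theta,\delta,z)$ to $(\vartheta,D,z)$ is triangular with Jacobian one. By compactness we may work in a small box in the new coordinates.

Consider the row vectors $v_s=(T^s_{0b})_{b\ge s}$ and $h_s=(T^s_{sb})_{b>s}$, and set $h_0=v_1$. Write $v_s=(y_s,v'_s)$, where $y_s$ is the first entry. Then
\begin{equation}\label{eq:rec}
v_{s+1}=v_s'-\frac{y_s}{D_s}\,h_s,\qquad v_{r+1}=f .
\end{equation}
The first entry of $h_s$ is $\vartheta_{s+1}$. Its other entries, and all entries of $v_s$, depend only on $z$, $D$ and $\vartheta_1,\dots,\vartheta_s$. Hence $v'_{s+1}$ does not involve $\vartheta_{s+1}$, while $y_{s+1}$ is affine in $\vartheta_{s+1}$ with slope $-y_s/D_s$. In particular no $y_s$ vanishes identically.

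We claim that $v_s'\not\equiv0$ if $s\le r$ is not a cut. Choose $b>s$ such that $T_{ab}\not\equiv0$ for some $a<s$, and take the least such $a$. View $T^s_{0b}$ as a rational function of the original coordinates and let $\delta_{a+1},\dots,\delta_{s-1}\to\infty$. The limit is $T^{a+1}_{0b}$. This equals $T_{0b}$ if $a=0$ and $-y_aT_{ab}/D_a$ otherwise. Neither vanishes identically, which proves the claim.

\emph{Factorization.} The cuts divide $1,\dots,r+1$ into blocks $\{a+1,\dots,b\}$, where $a$ is $0$ or a cut and $b$ is the next cut or $r+1$. In each block define vectors $\bar v_s$ by running \eqref{eq:rec} from $\bar v_{a+1}=h_a$. If $a$ is a cut, then \eqref{eq:schur} gives $v'_a=0$ and $T^t_{tc}=0$ for $t<a<c$. It follows that $v_s=-(y_a/D_a)\bar v_s$ in the block after $a$. It also follows that $\bar v_s$ involves only $z$, $D$ and the variables $\vartheta_{a+1},\dots,\vartheta_s$ of its own block. With $\mu_s=|\bar v_s|$ we obtain
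\begin{equation}\label{eq:factor}
|f|=\prod_{b}\mu_b\Big/\prod_{a\text{ a cut}}D_a ,
\end{equation}
where $b$ runs over the last indices of the blocks.

Let $\mu_s^-=1$ if $s$ is the first index of its block, and $\mu_s^-=\mu_{s-1}$ otherwise. If all coordinates but $\vartheta_s$ are fixed and $\mu_s^-\ne0$, then
\begin{equation}\label{eq:ratio}
\operatorname{length}\{\vartheta_s:\mu_s\le t\mu_s^-\}\le Ct\qquad\text{for all }t>0.
\end{equation}
At the start of a block this holds because $\mu_s\ge|\vartheta_s|$. Otherwise we may assume $t\le\frac12$. The recursion gives $\mu_{s-1}\le\mu_s+C|\bar y_{s-1}|$, so the set in \eqref{eq:ratio} is empty unless $|\bar y_{s-1}|\ge\mu_{s-1}/(2C)$. In that case the first entry of $\bar v_s$ is affine in $\vartheta_s$ with slope at least a constant times $\mu_{s-1}$. This proves \eqref{eq:ratio}.

\emph{Integration.} Suppose that $s$ is not last in its block. The vector $\bar v'_s$ is not identically zero, it does not involve $\vartheta_s$, and $\mu_s\ge|\bar v_s'|$. So \eqref{eq:ratio} yields
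\begin{equation}\label{eq:log}
\int\frac{d\vartheta_s}{\mu_s}\le C\,\frac{1+\big|\ln|\bar v'_s|\big|}{\mu_s^-}.
\end{equation}
Let $\Phi$ be a product of such $\mu_s$, with at most one factor from each block. We show by induction that $1/\Phi$ is locally integrable. The empty product is trivial. Let $\Phi^-$ arise from $\Phi$ by replacing one factor $\mu_s$ with $\mu_s^-$, and assume that $1/\Phi^-$ is locally integrable. As $(\Phi^-)^2$ is analytic, resolution of singularities \cite{Hi} shows that $(\Phi^-)^{-1-\varepsilon}$ is integrable on a given compact set for some $\varepsilon>0$. It also shows that every power of $\big|\ln|\bar v_s'|\big|$ is locally integrable. The other factors of $\Phi$ do not involve $\vartheta_s$, so \eqref{eq:log} and H\"older's inequality complete the induction.

Now take $\Phi=\prod_b\mu_b^-$, and fix all coordinates except the last variables $\vartheta_b$ of the $\kappa+1$ blocks. Then $\Phi$ is constant, and the ratios $\mu_b/\mu_b^-$ are functions of separate variables, each satisfying \eqref{eq:ratio}. Comparison with a product of independent uniform variables shows that their product is at most $t$ on a set of measure at most $Ct(1+\ln^+(1/t))^{\kappa}$. By \eqref{eq:factor} we need this for $t=C\lambda/\Phi$. Since $\Phi$ is bounded, the tube has volume at most $C\lambda(-\ln\lambda)^\kappa\int 1/\Phi$.

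If $1$ or $r$ is a cut, then the first or last factor in \eqref{eq:factor} is $|\theta_1|$ or $|\theta_{r+1}|$. A factor without zeros can be omitted from the argument.
\end{proof}

To bring a partial correlation into this form we use that its numerator is affine in the weights of the edges leaving $i$, and also in those leaving $j$. For DAGs, linearity in edges leaving $i$ was used by Draisma \cite{Dr}.

\begin{proof}[Proof of Theorem \ref{thm:tube}]
Put $U=S\cup\{i,j\}$ and $R=V\setminus U$. Up to a factor without zeros, $\corr(i,j|S)$ is the $(i,j)$ entry of $(\Sigma_{UU})^{-1}=K_{UU}-K_{UR}K_{RR}^{-1}K_{RU}$. If $\pi$ is an undirected edge, its parameter enters $K$ only as a summand of $K_{ij}=K_{ji}$. The hypersurface is then smooth, and $\kappa=0$. In all other cases $\pi$ has no undirected edge. Let $w_1,\dots,w_r$ be the nodes at which $\pi$ has an arrowhead, in order. Consecutive ones are joined by bidirected edges.

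\emph{Reduction.} Eliminating $X_R$ from the structural equations gives $X_U=B^TX_U+\eta$, with
$$B=A_{UU}+A_{UR}(I-A_{RR})^{-1}A_{RU},\qquad \eta=\epsilon_U+A_{RU}^T(I-A_{RR})^{-T}\epsilon_R .$$
Let $\Theta$ be the covariance matrix of $\eta$, so that $(\Sigma_{UU})^{-1}=(I-B)\Theta^{-1}(I-B)^T$. The matrix $\Theta$ does not involve the weights of edges leaving $U$.

Adjoin two variables $\tau_i,\tau_j\in[1,2]$. Let $c$ be $\tau_i$ times row $i$ of $I-B$, and let $d$ be $\tau_j$ times row $j$. It suffices to bound the tube of $c^T\Theta^{-1}d$ in the enlarged space. There we use the coordinates $a'_{it}=\tau_ia_{it}$ and $a'_{jt}=\tau_ja_{jt}$ in place of $a_{it}$ and $a_{jt}$. Then $\tau_i$ occurs only in the entry $c_i=\tau_i$, and $\tau_j$ only in $d_j=\tau_j$.

We single out the following coordinates:
\begin{itemize}
\item $\tau_i$ if $w_1=i$, and $a'_{iw_1}$ otherwise;
\item $\tau_j$ if $w_r=j$, and $a'_{jw_r}$ otherwise;
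\item all $W_{w_sw_s}$ and $W_{w_{s-1}w_s}$.
\end{itemize}
The first occurs only in $c_{w_1}$, the second only in $d_{w_r}$, and the others only in the corresponding entries of $\Theta$. Each has coefficient $\pm1$. Let $z$ be the vector of the remaining coordinates.

Border $\Theta$ symmetrically by $c$ and $d$, with indices $0$ and $r+1$ and zeros in the corners. Eliminate $P=U\setminus\{w_1,\dots,w_r\}$, and give $w_s$ the index $s$. The elimination subtracts functions of $z$ only. After translating the chosen coordinates by functions of $z$, the result is a matrix $T$ as in Proposition \ref{prop:cuts}, with $f=-c^T\Theta^{-1}d$.

\emph{Counting the cuts.} Put $\alpha=\Theta_{PP}^{-1}c_P$ and $\beta=\Theta_{PP}^{-1}d_P$. If $w_1=i$, then $\theta_1=\tau_i-\Theta_{iP}\alpha$. Call $i$ \emph{active} if $w_1=i$, the index $1$ is a cut, and $\Theta_{iP}\alpha\not\equiv0$. Define this for $j$ in the same way. By Proposition \ref{prop:cuts}, we may take $\kappa$ to be the number of cuts at interior nodes of $\pi$ plus the number of active ends.

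Let $S'$ be the set of nodes of $S$ not on $\pi$. Suppose that $i$ is active. Then $\alpha\not\equiv0$, and the existence of a cut gives
\begin{equation}\label{eq:orth}
0\equiv -T_{0,r+1}=d_P^T\alpha=\beta^T\Theta_{PP}\,\alpha .
\end{equation}
If $j\in P$, the coefficient of $\tau_j$ shows that $\alpha_j\equiv0$. So $\alpha$ is supported on $S'$, and $S'\neq\emptyset$. If both ends are active, then \eqref{eq:orth} makes $\alpha$ and $\beta$ generically independent, and $|S'|\ge2$. Therefore
$$\kappa\le L-1+\min(2,|S'|)=\min(L+1,|S|).$$

\emph{The case $\kappa=p-2$.} Here $R=\emptyset$, so $B=A$ and $\Theta=W$. Every interior node of $\pi$ is a cut, and there are exactly $|S'|$ active ends. Suppose that $i$ is active. Then $W_{iS'}(W_{S'S'})^{-1}c_{S'}\not\equiv0$, so $S'$ contains nodes $t,t'$ with $i\to t$ and $i\bi t'$. These are distinct. Hence $S'=\{t,t'\}$, $W_{tt'}\not\equiv0$, and $j$ is active too. By symmetry $j$ has exactly one child in $S'$. Now $d_P^T\alpha$ is the product of two edge weights and an entry of $(W_{S'S'})^{-1}$. This contradicts \eqref{eq:orth}. So no end is active, $S'=\emptyset$, and $\pi$ passes through all nodes.

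Finally, let $\pi$ be as in Definition \ref{def:critical}(i), still with $\kappa=p-2$. The entry of $T$ in row $0$ and the column of a node $t\ge3$ is $-\tau_1a_{1t}$ if $1\bi2$, and $-\tau_1(a_{1t}+W_{1t}/W_{11})$ if $1\to2$. It vanishes identically because node $2$ is a cut. So $1$ has no child $t\ge3$, and in the second case it lies on no bidirected edge. In both cases the middle block of $T$ is then a submatrix of $W$, and the cuts make it tridiagonal. This is condition (iii).
\end{proof}

\begin{ex}
Let $S=V\setminus\{i,j\}$. If $G$ is a bidirected path from $i$ to $j$, every interior node is a cut and $\kappa=p-2$. If $G$ is a bidirected cycle, eliminating one arc between $i$ and $j$ leaves no interior cut on the other, and $\kappa=0$. If $\pi$ has only directed edges, then $r=1$ and $\kappa\le1$, for any admissible $S$. \qed
\end{ex}

\section{Tubes between two models}\label{sec:pairs}

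For distinct models $M$ and $N$, let $V_{M,N}(\lambda)$ be the volume of the set of $\Sigma$ in a given compact subset of $M$ with $\dist(\Sigma,N)\le\lambda$.

\begin{thm}\label{thm:pairs}
Let $M=M_G$ and $N=M_H$ be distinct.
\begin{enumerate}
\item[(a)] If $\dim M>\dim N$, then $V_{M,N}(\lambda)=O(\lambda)$.
\item[(b)] If $\dim M=\dim N$, and $(G,H)$ or $(H,G)$ has a witness $(\pi,S)$ with $L$ edges, then $V_{M,N}(\lambda)=O(\lambda(-\ln\lambda)^{\min(|S|,L+1)})$.
\item[(c)] If $\dim M=\dim N$ and the pair is not critical, then $V_{M,N}(\lambda)=O(\lambda(-\ln\lambda)^{p-3})$.
\item[(d)] If $\{M,N\}$ and $\{M,N'\}$ are distinct critical pairs, then $\{N,N'\}$ is not critical. The points of a compact subset of $M$ within $\lambda$ of both $N$ and $N'$ have volume $O(\lambda(-\ln\lambda)^{p-3})$.
\end{enumerate}
\end{thm}

\begin{proof}
It suffices to work near a point of $M\cap N$. If the tangent space of $M$ there is not contained in that of $N$, some local equation of $N$ has nonzero differential on $M$. The local volume is then $O(\lambda)$. This proves (a).

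If the tangent spaces are equal, write $M$ and $N$ as graphs over that space. Matching points over the same base point gives a local diffeomorphism $\iota:M\to N$ with
\begin{equation}\label{eq:iota}
\dist(\Sigma,N)\asymp\dist(\Sigma,\iota\Sigma)\asymp\dist(\iota\Sigma,M).
\end{equation}
So for models of equal dimension, a bound $O(\lambda(-\ln\lambda)^\kappa)$ on all compact sets passes from $V_{M,N}$ to $V_{N,M}$. We may therefore exchange $G$ and $H$. The partial correlation of a witness for $(G,H)$ vanishes on $N$, so it is $O(\dist(\Sigma,N))$. Now (b) follows from Theorem \ref{thm:tube}.

Suppose that the bound in (c) fails. By Theorem \ref{thm:tube}, every witness passes through all nodes. In particular the adjacencies agree. If $p=3$, the two models are those of $1\bi2\bi3$ and $1\bi2\to3$, up to labeling, and they form a critical pair. If $p\ge4$, Lemma \ref{lem:witness} gives a path $(1,\dots,p)$ that is discriminating in both graphs and, say, a collider path in $G$. By \eqref{eq:lastedge} and Theorem \ref{thm:tube}, the graph $G$ satisfies (i)--(iii). In $H$, the edges at $p$ are $t\to p$ for $2\le t\le p-1$. All edges at $p$ point into $p$ in both graphs. Hence $G-p$ and $H-p$ are MAGs whose separations remain valid in $G$ and $H$. A witness for them would be a witness for the original pair that misses $p$. So $M_{G-p}=M_{H-p}$, which gives $M_H=M_{G'}$. This proves (c).

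In Definition \ref{def:critical}, any two nodes of $G$ are joined by a collider path. By Theorem \ref{thm:tube}, no entry of $K$ vanishes identically on $M_G$. On $M_{G'}$ the entry $K_{1p}$ does. So the critical pairs are the edges of a bipartite graph, and $\{N,N'\}$ in (d) is not critical. Near a point where $M$ and $N$ are tangent, \eqref{eq:iota} bounds the volume in (d) by $CV_{N,N'}(C\lambda)$, and (c) applies. Elsewhere the volume is $O(\lambda)$.
\end{proof}

\section{From volumes to error probabilities}\label{sec:errors}

The sample covariance matrix $\hS$, computed with the known mean zero, is a sufficient statistic. Put
$$\KL(\hS,\Sigma)=\tfrac12\big(\tr(\Sigma^{-1}\hS)-\ln\det(\Sigma^{-1}\hS)-p\big),\qquad \KL(\hS,M)=\min_{\Sigma\in M}\KL(\hS,\Sigma).$$
BIC selects a model with the least score $2n\KL(\hS,M)+\dim M\cdot\ln n$. Both $\KL$ and $\dist$ are invariant under linear changes of the variables. They tend to zero together, and then $2\KL=\dist^2+O(\dist^3)$ uniformly. Let $E_n(M,N)$ be the probability that $M$ is the true model and $N$ scores at least as well as $M$.

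\begin{prop}\label{prop:errors}
Let $M\neq N$ and $k=\dim M-\dim N$. Then
$$E_n(M,N)=\begin{cases}O(\sqrt{\ln n/n})&\text{if }k>0,\\ O((\ln n)^\kappa/\sqrt n)&\text{if $k=0$ and }V_{M,N}(\lambda)=O(\lambda(-\ln\lambda)^\kappa),\\ O(1/\sqrt n)&\text{if }k<0.\end{cases}$$
\end{prop}

\begin{proof}
The law of $\Lambda=2n\KL(\hS,\Sigma)$ does not depend on the true matrix $\Sigma$. By Bartlett's decomposition, $\Lambda$ is a sum of independent terms. Of these, $\binom p2$ have law $\chi^2_1$, and the others are $Q_a-n-n\ln(Q_a/n)$ with $Q_a\sim\chi^2_{n-a}$ for $0\le a<p$. For $0<\gamma<\frac12$, Stirling's formula shows that the moment generating function of each term at $\gamma$ tends to $(1-2\gamma)^{-1/2}$. Hence $\Pr(\Lambda\ge t)\le C_\gamma e^{-\gamma t}$ for large $n$. At a cost of $O(1/n)$ we may assume $\Lambda\le4\ln n$.

If $N$ scores at least as well as $M$, then $2n\KL(\hS,N)\le\Lambda+k\ln n$. This implies
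\begin{equation}\label{eq:event}
\Lambda\ge-k\ln n\qquad\text{and}\qquad\dist(\Sigma,N)\le C\sqrt{(\Lambda+\max(k,0)\ln n)/n}.
\end{equation}
For $k>0$ we apply Theorem \ref{thm:pairs}(a). For $k=0$, the independence of $\Lambda$ and $\Sigma$ bounds the probability by a multiple of the mean of $V_{M,N}(C\sqrt{(\Lambda+1)/n})$, which has the stated order. For $k\le-2$, the tail bound with $\gamma=\frac14$ suffices.

Let $k=-1$. If $M\not\subset N$, some equation of $N$ is a nonzero analytic function on $M$, so $V_{M,N}(\lambda)=O(\lambda^\varepsilon)$ for some $\varepsilon>0$. Then \eqref{eq:event} has probability $O(n^{-\gamma-\varepsilon/3})$, and we take $\gamma$ close to $\frac12$. If $M\subset N$, let $e$ be a unit normal to $M$ in $N$ at $\Sigma$. Uniformly on the support of the prior,
$$2n\KL(\hS,M)-2n\KL(\hS,N)=n\langle\hS-\Sigma,e\rangle_\Sigma^2+O(n|\hS-\Sigma|^3),$$
and the remainder is $o(1)$ when $\Lambda\le4\ln n$. The variable $\sqrt n\langle\hS-\Sigma,e\rangle_\Sigma$ is a normalized sum of independent centered terms with variance one and uniformly bounded third moments. By the Berry--Esseen theorem, its square exceeds $\ln n-1$ with probability $O(n^{-1/2})$.
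\end{proof}

\section{Evaluating the leading constant}\label{sec:constant}

The Wishart density of $\hS$ with respect to Riemannian volume is $b_ne^{-n\KL(\hS,\Sigma)}$, where the constant satisfies $b_n\sim(n/2\pi)^{p(p+1)/4}$. So the joint density of $(M,\hS)$ is
$$g_M(\hS)=b_n\int_Me^{-n\KL(\hS,\Sigma)}\varphi_M(\Sigma)\,d\Sigma .$$
The optimal rule selects the largest $g_M(\hS)$, and $R_n=\int(\sum_Mg_M-\max_Mg_M)$. Put
\begin{equation}\label{eq:overlap}
I_n(M,N):=\int\min(g_M,g_N)\ \le\ E_n(M,N)+E_n(N,M).
\end{equation}

\begin{lem}\label{lem:laplace}
Let $M$ have codimension $q$. On any compact set, $g_M(\hS)\le Cn^{q/2}e^{-\gamma n\dist(\hS,M)^2}$ for some $\gamma>0$. If $\hS_n$ tends to a continuity point $\Sigma_0$ of $\varphi_M$ and $\dist(\hS_n,M)=O(n^{-1/2})$, then
$$g_M(\hS_n)=(n/2\pi)^{q/2}\,e^{-n\dist(\hS_n,M)^2/2}\,(\varphi_M(\Sigma_0)+o(1)).$$
\end{lem}

\begin{proof}
On compact sets $\KL(\hS,\Sigma)\ge\gamma\dist(\hS,M)^2+\gamma\dist(\hS,\Sigma)^2$. The second term contributes an integral of size $O(n^{-\dim M/2})$, which gives the bound. For the limit, use normal coordinates $x/\sqrt n$ on $M$ at the point nearest to $\hS_n$. For fixed $x$ we have $2n\KL=n\dist(\hS_n,M)^2+|x|^2+o(1)$, and dominated convergence applies.
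\end{proof}

Let $M=M_G$ and $N=M_{G'}$ be as in Definition \ref{def:critical}. For use in Theorem \ref{thm:sparse}, we allow the construction to involve only $m+1\ge3$ of the nodes, the others being isolated. Then \eqref{eq:monomial} reads $\rho=u\,\theta_1\cdots\theta_m$. Let $\zeta$ be the remaining parameters of $G$, and write the volume element of $M$ as $J\,d\theta\,d\zeta$. We equip
$$Z=\{\theta_1=\dots=\theta_m=0\}\subset M\cap N\qquad\text{with the measure}\qquad d\nu=\frac{J(0,\zeta)}{|u(0,\zeta)|}\,d\zeta .$$
Up to a constant, this is the measure in the formula for monomial tubes in \cite[Theorem 8.5]{LUSB}. We also need a mean of two positive numbers,
$$\Psi(\alpha,\beta)=\sqrt{\alpha\beta}\;x\,\mathrm K_1(x),\qquad x=\tfrac12|\ln(\alpha/\beta)|,$$
where $\mathrm K_1$ is the modified Bessel function. It extends continuously by $\Psi(\alpha,\alpha)=\alpha$, and by zero when $\alpha\beta=0$.

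\begin{prop}\label{prop:constant}
With $\varepsilon_n=\sqrt{32/\pi}\,(\ln n)^{m-1}/((m-1)!\sqrt n)$, we have
$$I_n(M,N)\sim\varepsilon_n\int_Z\Psi(\varphi_M,\varphi_N)\,d\nu,\qquad E_n(M,N)+E_n(N,M)\sim\varepsilon_n\int_Z\frac{\varphi_M+\varphi_N}2\,d\nu .$$
Both integrals are positive and finite. Excluding ties does not change the second formula.
\end{prop}

\begin{proof}
The manifold $Z$ is connected and contains $I$. So both densities are continuous at $\nu$-almost every point, and the integrals are positive and finite.

For $\Sigma\in M$, the closest point of $N$ in the sense of $\KL$ keeps the law of the variables other than $X_{m+1}$, and drops $X_1$ from the regression for $X_{m+1}$. Hence $2\KL(\Sigma,N)=-\ln(1-\rho^2)$, and $\dist(\Sigma,N)\sim|\rho|$ as $\rho\to0$. As $m\ge2$, the two models are tangent along $Z$.

The quantities $I_n(M,N)$, $E_n(M,N)$ and $E_n(N,M)$ are the integrals of
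$$\min(g_M,g_N),\qquad g_M\mathbf 1\{\KL(\cdot,N)\le\KL(\cdot,M)\},\qquad g_N\mathbf 1\{\KL(\cdot,M)\le\KL(\cdot,N)\}.$$
Up to an exponentially small error, we may restrict them to a thin tubular neighborhood of a compact part of $M$. There we write $\hS=\exp_\Sigma(\xi/\sqrt n)$, with $\Sigma\in M$ and $\xi\in\mathbb R^q$ normal to $M$. By Lemma \ref{lem:laplace} and the triangle inequality, each integrand is at most $Ce^{-\gamma'(|\xi|^2+n\rho^2)}$ with respect to $d\xi\,d\Sigma$, for some $\gamma'>0$. Substitute
$$\theta_s=\pm n^{-t_s}\quad(s<m),\qquad\theta_m=\frac{y}{\sqrt n\,\theta_1\cdots\theta_{m-1}},\qquad\text{so that}\qquad d\theta=\frac{(\ln n)^{m-1}}{\sqrt n}\,dt\,dy .$$
Then $\sqrt n\rho=uy$. Since $\theta$ is bounded, $t_s\ge-C/\ln n$ and $|y|\le Cn^{1/2-\sum t_s}$. These constraints and the Gaussian bound give an integrable majorant. They also show that only the simplex $\{t_s>0,\ \sum t_s<\frac12\}$ contributes to the limit. Its volume, multiplied by the $2^{m-1}$ choices of sign, is $1/(m-1)!$.

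For $t$ in this simplex, $\Sigma$ tends to the point $(0,\zeta)$ of $Z$. By tangency,
$$n\dist(\hS,M)^2=|\xi|^2,\qquad n\dist(\hS,N)^2=|\xi-\xi_n|^2+o(1),$$
where $\xi_n$ is a normal vector whose length tends to $|uy|$. Rotate $\xi$ so that $\xi_n$ lies on the first axis, apply Lemma \ref{lem:laplace}, and integrate over $\xi$ and $y$. Let $\alpha$ and $\beta$ be the values of $\varphi_M$ and $\varphi_N$ at the limit point, and let $\phi$ be the standard normal density. The first two integrands give $1/|u|$ times
$$\iint\min(\alpha\phi(a),\beta\phi(b))\,da\,db\qquad\text{and}\qquad\iint_{|b|\le|a|}\alpha\phi(a)\,da\,db=\alpha\sqrt{8/\pi}.$$
The third is like the second, with $\beta$ in place of $\alpha$. Ties correspond to the null set $|a|=|b|$.

To evaluate the first double integral, assume $\beta=\alpha e^{2x}$ with $x\ge0$. At height $\alpha e^{-h}/\sqrt{2\pi}$, the superlevel set of the integrand is a rectangle of area $8\sqrt{h(h+2x)}$. So the integral equals
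$$\frac{8\alpha}{\sqrt{2\pi}}\int_0^\infty\sqrt{h(h+2x)}\,e^{-h}\,dh=\sqrt{32/\pi}\;\alpha e^x x\,\mathrm K_1(x)=\sqrt{32/\pi}\;\Psi(\alpha,\beta).$$
Integration over $\zeta$ finishes the proof.
\end{proof}

The constants of Theorem \ref{thm:main} are the following sums over all critical pairs $\{M,N\}$ on $p$ nodes. Each pair of models is counted once, with its own $Z$ and $\nu$:
\begin{equation}\label{eq:constants}
\begin{aligned}
C_{\rm opt}&=\frac{\sqrt{32/\pi}}{(p-2)!}\sum_{\{M,N\}}\int_Z\Psi(\varphi_M,\varphi_N)\,d\nu,\\
C_{\rm BIC}&=\frac{\sqrt{32/\pi}}{(p-2)!}\sum_{\{M,N\}}\int_Z\frac{\varphi_M+\varphi_N}2\,d\nu .
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Call a quantity negligible if it is $o((\ln n)^{p-2}/\sqrt n)$. By Theorem \ref{thm:pairs}, Proposition \ref{prop:errors} and \eqref{eq:overlap}, both $E_n(M,N)$ and $I_n(M,N)$ are negligible unless $\{M,N\}$ is critical. Bonferroni's inequalities for a maximum give
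$$\sum_{\{M,N\}}I_n(M,N)-\sum_{\{M,N,N'\}}\int\min(g_M,g_N,g_{N'})\ \le\ R_n\ \le\ \sum_{\{M,N\}}I_n(M,N).$$
Every triple contains a non-critical pair, by Theorem \ref{thm:pairs}(d). So the sum over triples is negligible, and Proposition \ref{prop:constant} with $m=p-1$ gives the formula for $R_n$.

For BIC, consider the event that two different critical partners both score at least as well as the true model. Then \eqref{eq:event} holds for both, with $k=0$. By Theorem \ref{thm:pairs}(d) and the proof of Proposition \ref{prop:errors}, this event has negligible probability. Bonferroni's inequalities and Proposition \ref{prop:constant} now give the formula for $R_n^{\rm BIC}$.

The probability that $M$ is true and $N$ is selected is at most $I_n(M,N)$ for the optimal rule, and at most $E_n(M,N)$ for BIC. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
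In (a), Lemma \ref{lem:witness} provides witnesses with $|S|\le s$. In (b), it provides witnesses with at most $L$ edges for every pair involving $G$. The upper bounds follow from Theorem \ref{thm:pairs}(b) and Proposition \ref{prop:errors}. A path in a DAG has no two consecutive colliders, so its discriminating paths have three edges.

For the lower bound in (a), take the graphs of Definition \ref{def:critical} on $s+2$ nodes, with $1\bi2$ and no edges beyond those in (i) and (ii). Leave the other nodes isolated. The ends of the path are separated by at most $s$ nodes, and every other non-adjacent pair by the empty set. So both models belong to $\cM$. Since $R_n^{\rm BIC}\ge R_n\ge I_n(M,N)$, Proposition \ref{prop:constant} with $m=s+1$ completes the proof.
\end{proof}

\section{Discussion}

We have determined the leading term of the error probability of causal discovery over all Gaussian ancestral graph models. Strong faithfulness asks that all nonzero partial correlations be large. Telling two models apart needs only one of them, and it can be chosen along a collider path, where the singularities are mild. Since $\Psi(\alpha,\beta)\le\sqrt{\alpha\beta}\le(\alpha+\beta)/2$, formula \eqref{eq:constants} also shows that BIC has the optimal constant precisely when $\varphi_M=\varphi_N$ almost everywhere on $Z$ for every critical pair.

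Our results are for fixed $p$ and for priors with bounded densities on the observed models. The factor $1/(p-2)!$ suggests that, for large $p$, lower powers of $\ln n$ matter at realistic sample sizes, as was observed for chains in \cite[\S5]{LUSB}. For a general pair of models we have only an upper bound on the power of the logarithm. Example \ref{ex:evans} shows that its exact value can depend on the parameter set, and a graphical formula for it remains to be found.

\end{document}
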